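# On the Equivalence of Two Directional Approaches to Multiple-Output Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the relation between projection regression quantiles and the directional regression quantiles of Hallin, Paindaveine, and Šiman (2010), for $m$ responses and $p$ regressors. Paindaveine and Šiman (2011) proved that, for $n\ge m+p$ observations in general position, both concepts lead to the same region when only the quantile hyperplanes through $m+p-1$ observations are retained. We obtain their theorem from a single application of the separating hyperplane theorem. The argument shows more: for any distribution with finite first-order moments, hence for any sample, both concepts generate the same collection of halfspaces at each fixed order. Adding a classical extreme point argument, we also prove their conjecture that, for $n\ge m+p$ observations in general position, the critical directions determine the full projection quantile region.

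*Key words:* Multiple-output regression, Quantile regression, Projection quantile, Halfspace depth, Separating hyperplane

*2020 MSC:* 62H05, 62J05, 52A20

## 1. Introduction.

### 1.1. Two directional approaches.

The regression quantiles of Koenker and Bassett [7] require a scalar response. When an $m$-variate response $\mathbf Y$ is regressed on a $p$-variate vector $\mathbf X=(1,\mathbf W')'$, one may attach a single-output problem to each unit vector $\mathbf u\in\mathbb R^m$ and then let $\mathbf u$ vary. The *projection* approach, which goes back to Kong and Mizera [8], regresses $\mathbf u'\mathbf Y$ on $\mathbf X$. The *HPŠ* approach of Hallin, Paindaveine, and Šiman [4] adds to the regressors the components of $\mathbf Y$ orthogonal to $\mathbf u$.

In either approach, each quantile bounds an upper halfspace, and intersecting the halfspaces of a given order $\tau$ yields a quantile region. In the location case $p=1$, both constructions were identified with halfspace depth regions in [4, 8].

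### 1.2. Earlier comparisons.

The regression case was treated by Paindaveine and Šiman [10], hereafter PŠ11. Their Theorem 4.3 identifies the two population regions for absolutely continuous distributions with connected support and finite first-order moments. Their main result, Theorem 4.4, concerns $n\ge m+p$ observations in general position. It states that the HPŠ halfspaces and the projection halfspaces whose boundaries contain $m+p-1$ observations have the same intersection. This is the basis of the algorithm in [11]; see [2] for software.

One inclusion in that theorem is a matter of rescaling; see PŠ11 and footnote 3 of [5]. The difficulty is to find, for a given projection halfspace, a direction *in the response space* for which it is an HPŠ halfspace. PŠ11 does so in four steps. The HPŠ problem is expressed through the optimality criterion for basic solutions in Theorem 2.1 of [6], and a partitioned design matrix is inverted. An $(m-1)$-parameter family of candidate directions is then introduced, and a member is selected by perturbing the projection direction. PŠ11 also conjectures that discarding the halfspaces that fit fewer observations does not change the projection region.

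We know of no other proof of the theorem, and of no proof of the conjecture. Boček and Šiman [1] report a link between the two methodologies in their study of weighted and locally polynomial extensions. We have seen only the abstracts of [1] and [11], and so cannot compare our arguments with theirs.

### 1.3. Our contribution.

We prove that, for any distribution with finite first-order moments, the projection halfspaces and the HPŠ halfspaces of a given order form *the same collection* (Theorem 3.1). The proof takes a few lines and uses only that the objective function is nonnegative, convex and positively homogeneous. It needs no optimality criterion, matrix computation, perturbation or general position assumption, and it uses no result of PŠ11. Theorems 4.3 and 4.4 of PŠ11 are both immediate consequences (Theorem 4.1). A second short argument proves the conjecture, under the assumptions with which it was stated (Theorem 4.2).

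The tools are textbook convexity [12], and our contribution lies in applying them to this problem. The rescaling step is that of PŠ11, and the extreme point argument behind Theorem 4.2 is that of Koenker and Bassett [7].

Section 2 fixes the notation. Section 3 compares individual quantiles, and Section 4 draws the consequences for regions. All proofs are in the Appendix, which opens with the complete proof of the theorem of PŠ11.

## 2. The projection and HPŠ regression quantiles.

Fix integers $m,p\ge1$ and an order $\tau\in(0,1)$, and write $\mathcal S^{m-1}$ for the unit sphere of $\mathbb R^m$. Let $\mathbf Z=(\mathbf W',\mathbf Y')'$ have a distribution $\mathrm P$ on $\mathbb R^{m+p-1}$ with finite first-order moments, and put $\mathbf X=(1,\mathbf W')'$. With $\rho_\tau(t):=\max\{\tau t,(\tau-1)t\}$, define, for $(\mathbf a,\mathbf b)\in\mathbb R^p\times\mathbb R^m$,

$$\Psi_\tau(\mathbf a,\mathbf b):=\mathrm E[\rho_\tau(\mathbf b'\mathbf Y-\mathbf a'\mathbf X)].$$

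For $\mathbf b\neq\mathbf 0$, consider the closed halfspace

$$H(\mathbf a,\mathbf b):=\{(\mathbf w',\mathbf y')'\in\mathbb R^{m+p-1}:\mathbf b'\mathbf y\ge\mathbf a'(1,\mathbf w')'\}.$$

**Definition 2.1.** *Let $\mathbf u\in\mathcal S^{m-1}$. A projection $(\tau\mathbf u)$-quantile is any minimizer of $\Psi_\tau$ over*

$$\mathcal M_{\mathrm{proj},\mathbf u}:=\{(\mathbf a,\mathbf b):\mathbf b=\mathbf u\},$$

*and an HPŠ $(\tau\mathbf u)$-quantile is any minimizer of $\Psi_\tau$ over*

$$\mathcal M_{\text{HPŠ},\mathbf u}:=\{(\mathbf a,\mathbf b):\mathbf b'\mathbf u=1\}.$$

*The upper halfspace of a quantile $(\mathbf a,\mathbf b)$ is $H(\mathbf a,\mathbf b)$. We denote by $\mathcal H_{\mathrm{proj}}(\tau)$ and $\mathcal H_{\text{HPŠ}}(\tau)$ the collections of upper halfspaces obtained from all directions $\mathbf u$ and all minimizers.*

These are the constraint sets (2.2) and (2.5) of PŠ11. Given observations $\mathbf Z_i=(\mathbf W_i',\mathbf Y_i')'$, $i=1,\ldots,n$, with $\mathbf X_i:=(1,\mathbf W_i')'$, sample quantities are obtained by taking for $\mathrm P$ the empirical distribution $\mathrm P_n$. They carry a superscript $(n)$. Since $\mathrm P_n$ has finite moments, the sample case is a particular case of the above.

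The function $\Psi_\tau$ is nonnegative, finite and convex, hence continuous. It vanishes at the origin and satisfies $\Psi_\tau(\gamma\mathbf a,\gamma\mathbf b)=\gamma\Psi_\tau(\mathbf a,\mathbf b)$ for $\gamma>0$. This gives the following scaling rule.

> **(S)** Let $\gamma>0$ and $\mathbf b\ne\mathbf 0$. If $(\mathbf a,\mathbf b)$ minimizes $\Psi_\tau$ over a set $\gamma\mathcal M$, then $(\mathbf a,\mathbf b)/\gamma$ minimizes $\Psi_\tau$ over $\mathcal M$, and both pairs define the same halfspace.

## 3. Fixed-$\mathbf u$ comparison of the two quantiles.

### 3.1. Identification of the quantile halfspaces.

The two quantiles in a given direction differ in general. The difference disappears once all directions are pooled.

**Theorem 3.1.** *If $\mathrm P$ has finite first-order moments, then $\mathcal H_{\mathrm{proj}}(\tau)=\mathcal H_{\text{HPŠ}}(\tau)$ for all $\tau\in(0,1)$. In particular, $\mathcal H^{(n)}_{\mathrm{proj}}(\tau)=\mathcal H^{(n)}_{\text{HPŠ}}(\tau)$ for every sample.*

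The idea is to work in the space of coefficients $(\mathbf a,\mathbf b)$. If a projection quantile achieves the value $c>0$, then the affine set $\mathcal M_{\mathrm{proj},\mathbf u}$ misses the open convex set $\{\Psi_\tau<c\}$. It can therefore be enlarged to a hyperplane that still misses this set. Since $\mathbf a$ is free in $\mathcal M_{\mathrm{proj},\mathbf u}$, the equation of that hyperplane cannot involve $\mathbf a$. Its normal vector thus lies in the response space automatically, which removes the difficulty described in Section 1.2.

### 3.2. An explicit direction.

The proof in PŠ11 has the merit of exhibiting the HPŠ direction. The next result, which is not needed in Section 4, shows that such a formula also comes cheaply.

**Proposition 3.1.** *Let $(\mathbf a_0,\mathbf u)$ be a sample projection $(\tau\mathbf u)$-quantile whose residuals $r_i:=\mathbf u'\mathbf Y_i-\mathbf a_0'\mathbf X_i$ are not all zero. Then there exist $d_1,\ldots,d_n\in[\tau-1,\tau]$ such that*

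$$d_i=\tau\ \text{ if } r_i>0,\qquad d_i=\tau-1\ \text{ if } r_i<0,\qquad \sum_{i=1}^n d_i\mathbf X_i=\mathbf 0. \tag{3.1}$$

*For any such weights, $\boldsymbol\lambda:=n^{-1}\sum_{i=1}^n d_i\mathbf Y_i$ is nonzero, and $H(\mathbf a_0,\mathbf u)$ is the upper halfspace of a sample HPŠ quantile of order $\tau$ in direction $\boldsymbol\lambda/\|\boldsymbol\lambda\|$.*

The vector $\boldsymbol\lambda$ is the Lagrange multiplier of Section 5.1 of PŠ11, and its population version provides the direction in the proof of Theorem 4.3 there. The same recipe therefore works for samples, even though the objective function is not differentiable and the multiplier need not be unique.

## 4. Quantile regions.

The projection and HPŠ regions of order $\tau$ are

$$R_{\mathrm{proj}}(\tau):=\bigcap\mathcal H_{\mathrm{proj}}(\tau)\qquad\text{and}\qquad R_{\text{HPŠ}}(\tau):=\bigcap\mathcal H_{\text{HPŠ}}(\tau).$$

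Throughout, the intersection of an empty collection is the whole space.

### 4.1. The location case.

For $p=1$, the sample halfspace depth of $\mathbf y$ is

$$HD^{(n)}(\mathbf y):=\min_{\mathbf u\in\mathcal S^{m-1}}\frac1n\,\#\{i:\mathbf u'\mathbf Y_i\le\mathbf u'\mathbf y\},$$

and the depth regions are $D^{(n)}(t):=\{\mathbf y:HD^{(n)}(\mathbf y)\ge t\}$.

**Proposition 4.1.** *Let $p=1$, $\tau\in(0,1)$ and $\ell:=\lfloor n\tau\rfloor+1$. Then, for every sample, $R^{(n)}_{\mathrm{proj}}(\tau)=D^{(n)}(\ell/n)=R^{(n)}_{\text{HPŠ}}(\tau)$.*

The first equality is essentially due to Kong and Mizera [8]. The second is Theorem 4.2 of [4], here without the assumptions of general position and of a nonempty interior.

### 4.2. The general regression case.

#### 4.2.1. The theorem of Paindaveine and Šiman.

Say that a halfspace $H$ *fits* $k$ observations if $n\mathrm P_n[\partial H]=k$. Let $\mathcal H^{(n)}_{\mathrm{proj}}(\tau\mathbf u)$ collect the upper halfspaces of the sample projection $(\tau\mathbf u)$-quantiles. A direction $\mathbf u$ is *$\tau$-critical* if some member of this collection fits $m+p-1$ observations, and $C^{(n)}_\tau$ denotes the set of $\tau$-critical directions. The regions compared in PŠ11 are

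$$R^{(n)\mathrm{prac}}_{\text{HPŠ}}(\tau):=\bigcap\{H\in\mathcal H^{(n)}_{\text{HPŠ}}(\tau):n\mathrm P_n[\partial H]=m+p-1\}$$

and

$$R^{(n)\mathrm{crit}}_{\mathrm{proj}}(\tau):=\bigcap_{\mathbf u\in C^{(n)}_\tau}\ \bigcap\{H\in\mathcal H^{(n)}_{\mathrm{proj}}(\tau\mathbf u):n\mathrm P_n[\partial H]=m+p-1\}.$$

**Theorem 4.1.** *Let $m,p\ge1$ and $\tau\in(0,1)$. (i) If $\mathrm P$ has finite first-order moments, then $R_{\mathrm{proj}}(\tau)=R_{\text{HPŠ}}(\tau)$. (ii) For every sample, $R^{(n)\mathrm{prac}}_{\text{HPŠ}}(\tau)=R^{(n)\mathrm{crit}}_{\mathrm{proj}}(\tau)$.*

Part (ii) contains Theorem 4.4 of PŠ11, which further assumes $p\ge2$, $n\ge m+p$ and general position. Part (i) contains their Theorem 4.3, with no absolute continuity or support condition.

#### 4.2.2. Sufficiency of the critical directions.

It remains to see whether the halfspaces left out of $R^{(n)\mathrm{crit}}_{\mathrm{proj}}(\tau)$ are redundant. Let $\mathcal E^{(n)}(\tau)$ consist of the members of $\mathcal H^{(n)}_{\mathrm{proj}}(\tau)=\mathcal H^{(n)}_{\text{HPŠ}}(\tau)$ whose boundary contains $m+p-1$ affinely independent observations. Such observations determine the boundary, so $\mathcal E^{(n)}(\tau)$ is finite. As usual, the observations are in *general position* if no hyperplane of $\mathbb R^{m+p-1}$ contains more than $m+p-1$ of them.

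**Theorem 4.2.** *Let $m,p\ge1$ and $\tau\in(0,1)$. (i) If the observations do not all lie in one hyperplane of $\mathbb R^{m+p-1}$, then*

$$R^{(n)}_{\mathrm{proj}}(\tau)=R^{(n)}_{\text{HPŠ}}(\tau)=\bigcap\mathcal E^{(n)}(\tau).$$

*(ii) If $n\ge m+p$ and the observations are in general position, then*

$$R^{(n)}_{\mathrm{proj}}(\tau)=R^{(n)\mathrm{crit}}_{\mathrm{proj}}(\tau)=R^{(n)\mathrm{prac}}_{\text{HPŠ}}(\tau)=R^{(n)}_{\text{HPŠ}}(\tau).$$

The first equality in (ii) is the conjecture in Section 4.2.1 of PŠ11. Any exact computation of the critical region is thus an exact computation of the full projection region. For $p=1$, Part (ii) and Proposition 4.1 also give Theorem 4.2 of PŠ11.

Part (i) allows for ties and discrete regressors, whose exclusion by general position is discussed in [5]. Its assumption cannot simply be dropped. If $m=2$, $p=1$ and all observations coincide, then $R^{(n)}_{\mathrm{proj}}(\tau)$ is a single point while $\mathcal E^{(n)}(\tau)$ is empty.

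On the HPŠ side, finite representations of this kind are familiar from linear programming; see [4] and Section 3 of [3]. For location data and non-integer $n\tau$, Löhne and Weißing [9] obtain a finite representation of quantile sets by a related argument based on convex combinations of vertices. It is Theorem 3.1 that carries the HPŠ representation over to projection quantiles in the regression case.

## A. Appendix.

The proofs of Theorems 3.1 and 4.1 rely on the following form of the separating hyperplane theorem ([12], Theorem 11.2).

> *If a nonempty affine subset $M$ of $\mathbb R^d$ is disjoint from a nonempty open convex set $K$, then some hyperplane contains $M$ and is disjoint from $K$.*

**Proof of Theorem 3.1.** Let $(\mathbf a_0,\mathbf b_0)$ be an HPŠ $(\tau\mathbf v)$-quantile. Then $\mathbf b_0\ne\mathbf 0$, and $(\mathbf a_0,\mathbf b_0)$ also minimizes $\Psi_\tau$ over the subset $\{(\mathbf a,\mathbf b):\mathbf b=\mathbf b_0\}$ of $\mathcal M_{\text{HPŠ},\mathbf v}$. This subset is $\|\mathbf b_0\|\mathcal M_{\mathrm{proj},\mathbf b_0/\|\mathbf b_0\|}$, so (S) gives $H(\mathbf a_0,\mathbf b_0)\in\mathcal H_{\mathrm{proj}}(\tau)$.

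Conversely, let $(\mathbf a_0,\mathbf u)$ be a projection $(\tau\mathbf u)$-quantile, and put $c:=\Psi_\tau(\mathbf a_0,\mathbf u)$. If $c=0$, then $(\mathbf a_0,\mathbf u)$ is a global minimizer lying in $\mathcal M_{\text{HPŠ},\mathbf u}$, hence an HPŠ quantile.

If $c>0$, the set $K:=\{\Psi_\tau<c\}$ is open and convex, contains the origin, and is disjoint from $\mathcal M_{\mathrm{proj},\mathbf u}=\mathbb R^p\times\{\mathbf u\}$. Take a hyperplane $L$ that contains $\mathbb R^p\times\{\mathbf u\}$ and is disjoint from $K$. The equation of $L$ does not involve $\mathbf a$, and $L$ avoids the origin. Hence

$$L=\{(\mathbf a,\mathbf b):\mathbf b'\mathbf v=\gamma\}=\gamma\mathcal M_{\text{HPŠ},\mathbf v}$$

for some $\mathbf v\in\mathcal S^{m-1}$ and $\gamma>0$. On $L$ we have $\Psi_\tau\ge c$, with equality at $(\mathbf a_0,\mathbf u)\in L$. By (S), $H(\mathbf a_0,\mathbf u)\in\mathcal H_{\text{HPŠ}}(\tau)$. □

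**Proof of Theorem 4.1.** In (i), the two intersections run over the same collection, by Theorem 3.1. In (ii), a direction outside $C^{(n)}_\tau$ has by definition no projection halfspace fitting $m+p-1$ observations, so

$$R^{(n)\mathrm{crit}}_{\mathrm{proj}}(\tau)=\bigcap\{H\in\mathcal H^{(n)}_{\mathrm{proj}}(\tau):n\mathrm P_n[\partial H]=m+p-1\}.$$

Theorem 3.1 allows us to replace $\mathcal H^{(n)}_{\mathrm{proj}}(\tau)$ with $\mathcal H^{(n)}_{\text{HPŠ}}(\tau)$, which gives $R^{(n)\mathrm{prac}}_{\text{HPŠ}}(\tau)$. □

This completes the proof of Theorems 4.3 and 4.4 of PŠ11. The remaining proofs concern the complementary results.

**Proof of Proposition 3.1.** The subdifferential of $\rho_\tau$ at $t$ is $\{\tau\}$, $\{\tau-1\}$ or $[\tau-1,\tau]$ according as $t>0$, $t<0$ or $t=0$. For finite convex functions, subdifferentials add and obey the chain rule under affine maps ([12], Theorems 23.8 and 23.9). The existence of the weights therefore just says that $\mathbf 0$ is a subgradient of $\Psi^{(n)}_\tau(\cdot,\mathbf u)$ at its minimizer $\mathbf a_0$.

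Since $\rho_\tau(t)\ge d_it$ for all $t$, with equality at $t=r_i$, (3.1) yields

$$\Psi^{(n)}_\tau(\mathbf a,\mathbf b)\ge\frac1n\sum_{i=1}^n d_i(\mathbf b'\mathbf Y_i-\mathbf a'\mathbf X_i)=\mathbf b'\boldsymbol\lambda$$

for all $(\mathbf a,\mathbf b)$, with equality at $(\mathbf a_0,\mathbf u)$. Thus $\mathbf u'\boldsymbol\lambda=\Psi^{(n)}_\tau(\mathbf a_0,\mathbf u)>0$, and $(\mathbf a_0,\mathbf u)$ minimizes $\Psi^{(n)}_\tau$ over $\{(\mathbf a,\mathbf b):\mathbf b'\boldsymbol\lambda=\mathbf u'\boldsymbol\lambda\}$. This set is a positive multiple of $\mathcal M_{\text{HPŠ},\boldsymbol\lambda/\|\boldsymbol\lambda\|}$, and (S) applies. □

**Proof of Proposition 4.1.** Fix $\mathbf u$. The function $a\mapsto n\Psi^{(n)}_\tau(a,\mathbf u)$ is convex and piecewise linear, with right derivative $\#\{i:\mathbf u'\mathbf Y_i\le a\}-n\tau$. Its largest minimizer is the smallest $a$ at which this derivative is positive. A point $\mathbf y$ therefore belongs to all upper projection halfspaces in direction $\mathbf u$ if and only if $\#\{i:\mathbf u'\mathbf Y_i\le\mathbf u'\mathbf y\}>n\tau$, that is, if and only if this count is at least $\ell$. Letting $\mathbf u$ vary gives the first equality. The second follows from Theorem 4.1(i). □

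**Proof of Theorem 4.2.** (i) By Theorem 3.1, it suffices to show that every $H\in\mathcal H^{(n)}_{\text{HPŠ}}(\tau)$ contains $\bigcap\mathcal E^{(n)}(\tau)$. Write $\boldsymbol\theta=(\mathbf a,\mathbf b)$ and $r_i(\boldsymbol\theta):=\mathbf b'\mathbf Y_i-\mathbf a'\mathbf X_i$. Fix $\mathbf v\in\mathcal S^{m-1}$, and let $S$ be the set of sample HPŠ $(\tau\mathbf v)$-quantiles.

The observations are not contained in a hyperplane, so the linear forms $r_1,\ldots,r_n$ vanish simultaneously only at the origin. Hence $\sum_i|r_i(\boldsymbol\theta)|$ is a norm. Since $\rho_\tau(t)\ge\min(\tau,1-\tau)|t|$, the sublevel sets of $\Psi^{(n)}_\tau$ are bounded, and $S$ is nonempty, compact and convex.

We claim that $H(\boldsymbol\theta)\in\mathcal E^{(n)}(\tau)$ for every extreme point $\boldsymbol\theta$ of $S$. Otherwise, the forms $r_i$ with $r_i(\boldsymbol\theta)=0$ have rank at most $m+p-2$. Some nonzero $\boldsymbol\delta\in\mathbb R^{m+p}$ is then annihilated by all these forms and by $(\mathbf a,\mathbf b)\mapsto\mathbf b'\mathbf v$. For small $|t|$, the point $\boldsymbol\theta+t\boldsymbol\delta$ lies in $\mathcal M_{\text{HPŠ},\mathbf v}$, its zero residuals stay zero, and the others keep their signs. So $t\mapsto\Psi^{(n)}_\tau(\boldsymbol\theta+t\boldsymbol\delta)$ is affine near $0$. Being minimal at $0$, it is constant there. Thus $\boldsymbol\theta\pm t\boldsymbol\delta\in S$ for small $t>0$, which contradicts extremality.

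By Minkowski's theorem, a compact convex subset of a Euclidean space is the convex hull of its extreme points ([12], Corollary 18.5.1). Any $\boldsymbol\theta\in S$ is thus a convex combination of extreme points $\boldsymbol\theta_1,\ldots,\boldsymbol\theta_J$ of $S$. The inequality defining $H(\boldsymbol\theta)$ is linear in $\boldsymbol\theta$, so

$$H(\boldsymbol\theta)\supset\bigcap_{j=1}^JH(\boldsymbol\theta_j)\supset\bigcap\mathcal E^{(n)}(\tau).$$

As $\mathbf v$ was arbitrary, (i) follows.

(ii) Under the stated assumptions, any $m+p$ observations are affinely independent. Hence (i) applies, and any $m+p-1$ observations are affinely independent as well. As no hyperplane contains more than $m+p-1$ observations, $\mathcal E^{(n)}(\tau)$ consists exactly of the members of $\mathcal H^{(n)}_{\text{HPŠ}}(\tau)$ that fit $m+p-1$ observations. Therefore $\bigcap\mathcal E^{(n)}(\tau)=R^{(n)\mathrm{prac}}_{\text{HPŠ}}(\tau)$, and the result follows from (i) and Theorem 4.1(ii). □
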